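# GANs Training with Heavy-Tailed Noise: An Evans–Krylov Theorem for the Learning Rate Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the two networks of a GAN each tune their learning rates, both control the intensity of the noise, and the resulting Isaacs equation is neither convex nor concave. This paper proves that the equation nevertheless has a classical solution. The result holds in every dimension, for any number of layers and any clipping range, and for nondegenerate symmetric stable noise of any index $\sigma\in(1,2]$. It follows from a $C^{\sigma+\alpha}$ estimate for sums of a convex operator and a concave operator with diminishing returns. For $\sigma<2$ the equations are nonlocal, the Lévy measures may be singular, and the proof uses no Harnack inequality.

For GANs training, the theorem justifies explicit feedback formulas for the optimal learning rates, and bounds the loss from updating them only at discrete times.

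## 1 Introduction

Guo and Mounjid (2021) model the choice of learning rates in generative adversarial networks (GANs) as a zero-sum stochastic differential game. Their optimal rates involve second derivatives of the value function, and are derived under the hypothesis that this function is $C^{1,2}$. This hypothesis is not covered by the classical theory. A learning rate multiplies the noise as well as the gradient, so the maximizer and the minimizer both act on the leading part of the equation. The theorem of Evans (1982) and Krylov (1982) requires a convex or concave operator, and it fails for general operators (Nadirashvili and Vlăduţ, 2007).

Heavy tails add a second difficulty. They are typical of financial data, and stochastic gradient noise is often modeled by stable processes (Şimşekli et al., 2019). The Isaacs equation then becomes nonlocal. Nonlocal Evans–Krylov theorems were proved by Caffarelli and Silvestre (2011), Serra (2015), and Dong and Zhang (2019), among others. They concern convex or concave operators whose kernels are comparable to that of the fractional Laplacian. The learning rate game violates both conditions: the noise of each network moves only that network, so the Lévy measure is singular.

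For second order equations, several nonconvex classes have been treated. They include minima of a convex and a concave operator (Cabré and Caffarelli, 2003), operators with conditions on their level sets (Caffarelli and Yuan, 2000; Goffi, 2023), and operators close to Bellman operators (Pimentel, 2019). Partial regularity is studied by Gutiérrez and Huang (2026). The closest work to ours is Collins (2016), which follows Streets and Warren (2016). It estimates smooth solutions for sums of $C^2$ convex and concave operators, given a bound on the Hessian. The Hamiltonians of clipped games have corners, and so does the model equation
$$\Delta v+(v_{x_1x_1})^+-(v_{x_2x_2})^-=0 \tag{1}$$
studied by Kovats (2016); see also Kovats (2012).

**Our work.** We prove an Evans–Krylov theorem for a class of nonconvex equations of order $\sigma\in(1,2]$ that contains the learning rate game. Theorem 1 gives classical solutions of the Cauchy problem with variable coefficients. Theorem 2 gives interior regularity of viscosity solutions, including those of (1). To our knowledge, this is the first such theorem for nonlocal equations that needs neither convexity, nor closeness to a convex equation, nor a density for the Lévy measure.

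The proof has three ingredients.

- Collins (2016) observed that the concave part of a second order operator, evaluated on a solution, is a supersolution of the linearized equation. We extend this to stable generators and apply it to many different splittings of the same operator. The minimizer has a slowest available control, and this makes the resulting family coercive.
- For $\sigma<2$, the same inequality controls finite differences at every scale. A strong maximum principle for relaxed limits then replaces the weak Harnack inequality used by Caffarelli and Yuan (2000) and Collins (2016).
- These two steps give only qualitative information for each operator. Compactness makes it uniform, and a continuity argument in the ellipticity ratio provides the smooth solutions that are needed.

For related passages from qualitative to uniform regularity, see Sobral and Teixeira (2026). Our Bernstein arguments are in the spirit of Constantin and Vicol (2012) and Cabré et al. (2022). The perturbation step follows Caffarelli (1989), with growing tails as in Serra (2015).

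**Notations.**

- For $z=(t,x)$, set $\varrho(z)=|t|^{1/\sigma}+|x|$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Balls $B_r(x)$ are closed, and $Q_r=[-r^\sigma,0]\times B_r$.
- Vectors of $\mathbb R^J$ are ordered componentwise, and $\mathbf 1=(1,\dots,1)$.
- $[f]_\alpha$ and $\|f\|_\alpha$ are the Hölder seminorm and norm for the distance $\varrho$. The space $X_\alpha$ consists of functions on $[0,T]\times\mathbb R^d$ with $\|v\|_{X_\alpha}=\sup_t\|v(t)\|_{C^{\sigma+\alpha}}+\|\partial_tv\|_\alpha<\infty$.
- $\mathcal P$ is the space of affine functions of $x$ if $\sigma<2$, and of polynomials of degree at most two if $\sigma=2$.
- $\eta_\varepsilon$ is an even mollifier supported in $B_\varepsilon$.

## 2 Game Formulation of GANs Training with Stable Noise

**The noise.** Fix $\sigma\in(1,2]$ and finite symmetric measures $\pi_1,\dots,\pi_J$ on the unit sphere of $\mathbb R^d$. For $\sigma<2$, write $h=re$ and $\mu_j(dh)=r^{-1-\sigma}dr\,\pi_j(de)$. Define
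$$L_jf(x)=\begin{cases}\displaystyle\int\big(f(x+h)-f(x)-h\cdot Df(x)\big)\,\mu_j(dh),&\sigma<2,\\[2mm] \displaystyle\frac12\int\partial_{ee}f(x)\,\pi_j(de),&\sigma=2.\end{cases}$$
Put $L=(L_1,\dots,L_J)$, $\pi=\sum_j\pi_j$, and $\mu=\sum_j\mu_j$. Each $L_j$ may be degenerate. The following condition is in force throughout.

**Assumption 1.** The support of $\pi$ spans $\mathbb R^d$.

**Control of the learning rates.** Split the parameters $q\in\mathbb R^d$ into layers $q^i$. Set $\epsilon_i=1$ for the layers $i\in I_D$ of the discriminator, and $\epsilon_i=-1$ for the layers $i\in I_G$ of the generator. Partition $\{1,\dots,J\}$ into sets $J_i$, with $\pi_j$ supported on the coordinates of layer $i$ when $j\in J_i$. Let $Y^j$ be independent Lévy processes with generators $L_j$. Given the objective $g$, training follows
$$dq^i=\epsilon_iu^i\,\nabla_ig(q)\,dt+u^i\sum_{j\in J_i}s_j(t,q(t-))\,dY^j. \tag{2}$$
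The learning rates $u^i$ are predictable and clipped to $U=[u^{\min},u^{\max}]\subset(0,\infty)$. The discriminator maximizes $\mathbb E[g(q(T))]$ and the generator minimizes it. With $p_i=\nabla_ig\cdot\nabla_iv$ and $y_i=\sum_{j\in J_i}s_j^\sigma L_jv$, the Isaacs equation is
$$\partial_tv+\sum_{i\in I_D}\max_{u\in U}\big(up_i+u^\sigma y_i\big)+\sum_{i\in I_G}\min_{u\in U}\big(-up_i+u^\sigma y_i\big)=0,\qquad v(T)=g. \tag{3}$$

For $\sigma=2$ and two layers, (3) is the equation of Guo and Mounjid (2021) with bounded, Lipschitz, uniformly positive covariance matrices. Indeed, such matrices are combinations of finitely many fixed matrices $e\otimes e$ with uniformly positive weights (Motzkin and Wasow, 1953). A partition of unity makes the weights Lipschitz.

## 3 Nonconvex Isaacs Equations

### 3.1 Formulation and Main Results

A function $G:\mathbb R^J\to\mathbb R$ has *diminishing returns* if $m\mapsto G(m+\xi)-G(m)$ is nonincreasing for every $\xi\ge0$. Examples are the sums $\sum_i\psi_i(c_i\cdot m)$ with $\psi_i$ concave and $c_i\ge0$.

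For $0<\lambda\le\Lambda$, let $\mathcal K(\lambda,\Lambda)$ be the set of functions $H=F+G$ on $\mathbb R^J$ such that $F$ is convex, $G$ is concave with diminishing returns, and, almost everywhere,
$$\partial_jF\ge\lambda,\qquad\partial_jG\ge0,\qquad\partial_jF+\partial_jG\le\Lambda .$$
This class is preserved by mollification, by addition of constants, and by $H\mapsto M^{-1}H(c+M\,\cdot)$ for $M>0$. The pairs $(F,G)$ with $F(0)=G(0)=0$ form a compact set for locally uniform convergence. A constant is *structural* if it depends only on $d,\sigma,(\pi_j),\lambda,\Lambda$.

**Assumption 2.** For some $K$ and all $z,z',p,p',m$, the Hamiltonian $\mathcal H$ satisfies:

- **A.1** $\mathcal H(z,p,\cdot)\in\mathcal K(\lambda,\Lambda)$ and $|\mathcal H(z,0,0)|\le K$.
- **A.2** $|\mathcal H(z,p,m)-\mathcal H(z',p',m)|\le K|p-p'|+K\varrho(z-z')^\alpha(1+|p|+|m|)$.

**Theorem 1.** *There is a structural $\alpha_0>0$ such that the following holds for $\alpha\in(0,\alpha_0]$. Under Assumption 2, for every $v_0\in C_b^{\sigma+\alpha}$ and every $f$ with $\|f\|_\alpha<\infty$, the problem*
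$$\partial_tv=\mathcal H(z,Dv,Lv)+f\ \text{ on }[0,T]\times\mathbb R^d,\qquad v(0)=v_0 \tag{4}$$
*has a unique solution in $X_\alpha$. Moreover,*
$$\|v\|_{X_\alpha}\le C\big(1+\|v_0\|_{C^{\sigma+\alpha}}+\|f\|_\alpha\big), \tag{5}$$
*where $C$ depends only on $\alpha,K,T$ and the structural data.*

**Theorem 2.** *Let $H\in\mathcal K(\lambda,\Lambda)$. Let $v$ be bounded and Lipschitz on $\mathbb R^d$, and a viscosity solution of $H(Lv)=0$ in $B_3$. Then, with $C$ structural,*
$$[v]_{C^{\sigma+\alpha_0}(B_{1/2})}\le C\big(\operatorname{Lip}(v)+|H(0)|\big).$$

For singular Lévy measures, some regularity outside the ball is necessary even in the linear case (Ros-Oton and Serra, 2016). For $\sigma=2$ the equation is local and its solutions are locally Lipschitz, so no global hypothesis is needed. In particular, viscosity solutions of (1) are locally $C^{2,\alpha_0}$: take $F=\mathbf 1\cdot m+m_1^+$ and $G=\min(m_2,0)$.

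Below, $\mathcal L$ denotes an operator $\sum_ja_j(z)L_j-\partial_t$ with $a_j\in[\lambda,\Lambda]$. Besides standard facts on Hölder spaces, we use the following results.

- **(T1)** Let $\sigma<2$. If $f$ is smooth and compactly supported, then $\|f\|_{C^\sigma(B_{1/2})}\le C\big(\|f\|_\infty+\|\sum_jL_jf\|_{L^\infty(B_1)}\big)$ (Ros-Oton and Serra, 2016, Theorem 1.1).
- **(T2)** Let $\sigma=2$, and let $E$ be a compact subset of the interior of $Q_R$. There are $p,\varepsilon,C>0$, independent of the coefficients $a_j$, such that $\|w\|_{L^p(E)}\le C\inf_{Q_\varepsilon}w$ whenever $w\ge0$ and $\mathcal Lw\le0$ in $Q_R$.
- **(T3)** Let $\sigma=2$ and $H\in\mathcal K(\lambda,\Lambda)$ with $H(0)=0$. If $\partial_tv=H(Lv)$ in $Q_{1/2}$, then $|Dv(0)|\le C\operatorname{osc}_{Q_{1/2}}v$.

The last two are the Krylov–Safonov weak Harnack inequality and the interior gradient estimate. They need only uniform ellipticity; see Imbert and Silvestre (2013).

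### 3.2 Subsolutions of the Linearized Equation

Fix $\beta\in(\sigma-1,\sigma/2)$ if $\sigma<2$, and $\beta=3/2$ if $\sigma=2$. The next lemma applies in particular to $k=\beta$ and $k=2\beta$.

**Lemma 1.** *Let $k\ge0$, with $k<\sigma$ if $\sigma<2$. Let $w=O(\langle x\rangle^k)$ satisfy, classically on a time interval $[t_0,t_1]$ of length at most one,*
$$\mathcal Lw\ge-\gamma(t)\langle x\rangle^k,\qquad w(t_0)\le M\langle x\rangle^k .$$
*Here $M\ge0$, and $\gamma\ge0$ is integrable and continuous for $t>t_0$. Then $w\le C(M+\int\gamma)\langle x\rangle^k$.*

*Proof.* Take $k'>k$ obeying the same restriction. Splitting the integral at $|h|=1$ gives $|L_j\langle x\rangle^k|\le C\langle x\rangle^k$, and likewise for $k'$. For large $C_1$ and any $\varepsilon>0$, the function
$$e^{C_1(t-t_0)}\Big[\Big(M+\int_{t_0}^t\gamma\Big)\langle x\rangle^k+\varepsilon\langle x\rangle^{k'}\Big]$$
is therefore a strict supersolution. It exceeds $w$ initially and at infinity, so it never touches $w$. Let $\varepsilon\to0$. ∎

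The same proof allows a bounded drift and a longer time interval, with $C$ depending on them. We repeatedly combine the lemma with the identity $H(m)-H(m')=a\cdot(m-m')$, which holds for some $a\in[\lambda,\Lambda]^J$.

Diminishing returns are used through the following property.

**Lemma 2.** *Let $F+G\in\mathcal K(\lambda,\Lambda)$. There is $b\in\mathbb R^J$ such that $0\le b\le\nabla G$ almost everywhere and, for every $\delta>0$,*
$$G(m)\le b\cdot m+\delta|m|+C_{\delta,G}.$$

*Proof.* Let $G_1=G*\eta_1$. The vector $\nabla G_1(s\mathbf 1)$ is nonnegative and nonincreasing in $s$. Let $b$ be its limit as $s\to\infty$. Given $m$, all points of $B_1(s\mathbf 1)$ dominate $m$ once $s$ is large. Hence $\nabla G(m)\ge\nabla G_1(s\mathbf 1)\ge b$ wherever $G$ is differentiable. By concavity, $G\le G_1+C\le\nabla G_1(s\mathbf 1)\cdot m+C_s$. Take $s$ large. ∎

We call $H=F+G$ *smooth* if $F$ and $G$ have bounded derivatives of every positive order. A *smooth solution* is a function $v\in C_b^\infty+\mathcal P$ that solves $\partial_tv=H(Lv)$ on a time interval times $\mathbb R^d$, for a smooth $H\in\mathcal K(\lambda,\Lambda)$. For such $v$, set
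$$\Gamma=\int|Dv(x+h)-Dv(x)|^2\mu(dh)\ \ (\sigma<2),\qquad\Gamma=\int|\partial_eDv|^2\pi(de)\ \ (\sigma=2).$$
For $\sigma<2$, also set
$$\mathcal A_rv(x)=\int_{r<|h|<2r}\big(v(x+h)-v(x)\big)\,\mu(dh).$$

**Lemma 3.** *Let $v$ be a smooth solution and $m=Lv$, and let $\mathcal L$ have coefficients $\nabla H(m)$. Then*
$$\mathcal L\partial_tv=0,\qquad\mathcal LDv=0,\qquad\mathcal L|Dv|^2\ge\lambda\Gamma .$$
*If $0\le b\le\nabla G$, then $\mathcal L\Psi\ge0$ for each of the following functions $\Psi$:*

- *$b\cdot m-G(m)-\lambda m_i$, for $1\le i\le J$;*
- *$\varphi=b\cdot m-G(m)-\frac\lambda2\mathbf 1\cdot m$;*
- *$\varphi\pm\frac\lambda2\mathcal A_rv$, for $r>0$, if $\sigma<2$;*
- *$\varphi\pm\kappa_0\partial_{ee}v$, for $|e|=1$, if $\sigma=2$, where $\kappa_0>0$ is structural.*

*Proof.* The first three relations follow by differentiating the equation. Put $A=\nabla F(m)$ and $B=\nabla G(m)$. By convexity and concavity,
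$$R^F_j=L_j[F(m)]-A\cdot L_jm\ge0,\qquad R^G_j=B\cdot L_jm-L_j[G(m)]\ge0 .$$
Apply $L_i$ to the equation and use $L_im_j=L_jm_i$. This gives $\mathcal Lm=R^G-R^F$. Therefore
$$\mathcal L[G(m)]=B\cdot\mathcal Lm-(A+B)\cdot R^G=-B\cdot R^F-A\cdot R^G .$$
For every $\xi\in\mathbb R^J$ we obtain
$$\mathcal L\big[\xi\cdot m-G(m)\big]=(B-\xi)\cdot R^F+(A+\xi)\cdot R^G. \tag{6}$$
Since $A\ge\lambda\mathbf 1$ and $B\ge b\ge0$, this proves the first item. It also gives
$$\mathcal L\varphi\ge\tfrac\lambda2\,\mathbf 1\cdot(R^F+R^G). \tag{7}$$

Let $\sigma<2$, and write $\delta_hf=f(\cdot+h)-f$. The functions
$$r^F(h)=\delta_h[F(m)]-A\cdot\delta_hm,\qquad r^G(h)=B\cdot\delta_hm-\delta_h[G(m)]$$
are nonnegative, and their $\mu_j$-integrals are $R^F_j$ and $R^G_j$. The equation gives $\mathcal L\delta_hv=r^G(h)-r^F(h)$. Hence $|\mathcal L\mathcal A_rv|\le\mathbf 1\cdot(R^F+R^G)$, and (7) proves the third item.

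Let $\sigma=2$. Then $|\mathcal L\partial_{ee}v|\le Z(e)$, where $Z(e)=(F''-G'')(\partial_em,\partial_em)$ is a nonnegative quadratic form in $e$. By Assumption 1, $Z(e)\le C\int Z\,d\pi=2C\,\mathbf 1\cdot(R^F+R^G)$. Use (7) again. ∎

### 3.3 First Order Estimates

Define
$$|f|_\beta=\sup_x\langle x\rangle^{-\beta}|f(x)|,\qquad[\![f]\!]=\sup_x\langle x\rangle^{-\beta}\operatorname{osc}_{B_1(x)}f .$$
The second quantity allows growth of order $1+\beta>\sigma$, so it controls the tail of $Lf$ only up to a constant vector. Write this tail as $\mathcal T_jf=\int_{|h|>1}\delta_hf\,\mu_j(dh)$. For $\sigma=2$, set $\mathcal T=0$, and take $c=0$ everywhere below.

For $|h|>1$,
$$|\delta_hf(x)-\delta_hf(0)|\le C[\![f]\!]\min(\langle x\rangle,|h|)\,(\langle x\rangle+|h|)^\beta .$$
Since $\sigma>1$, integration yields
$$|\mathcal Tf-\mathcal Tf(0)|_\beta\le C[\![f]\!]. \tag{8}$$

**Lemma 4.** *Let $v$ be a smooth solution on $[t_0,0]$, with $t_0\ge-1$. Suppose that $[\![v(t_0)]\!]+|\mathcal Tv(t_0)-c|_\beta\le1$, and put $\bar v=v-tH(c)$. Then, with $C$ structural:*

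1. *On $[t_0,0]$, we have $[\![v(t)]\!]+|\mathcal Tv(t)-c|_\beta\le C$ and $|Lv-c|^2\le C(\Gamma+\langle x\rangle^{2\beta})$.*
2. *If $t_0=-1$, then on $[-\frac12,0]$ we have $|Dv(t)|_\beta\le C$ and $|\bar v(t)-\bar v(s)|_\beta\le C|t-s|^{1/2}$.*

*Proof.* Let $f=v(s)*\eta_\varepsilon$ with $\varepsilon\le1$. Then $|Lf-c|_\beta\le C|D^2f|_\beta+C|\mathcal Tv(s)-c|_\beta$. Apply Lemma 1 to $\pm(v-f-(t-s)H(c))$. For $t\ge s$, this gives
$$|\bar v(t)-\bar v(s)|_\beta\le C|v(s)-f|_\beta+C(t-s)\big(|D^2f|_\beta+|\mathcal Tv(s)-c|_\beta\big). \tag{9}$$
With $s=t_0$ and $\varepsilon=1$, the right side is bounded. Since $|\mathcal Tw|_\beta\le C|w|_\beta$, the first bound in part 1 follows.

If $\sigma=2$, then $|D^2v|^2\le C\Gamma$. If $\sigma<2$, Fubini's theorem and the Cauchy–Schwarz inequality give
$$|Lv-\mathcal Tv|\le C\int\!\!\int_0^1|Dv(x+se)-Dv(x)|\,s^{-\sigma}ds\,\pi(de)\le C\Gamma^{1/2}.$$
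This completes part 1.

For $\sigma=2$, the gradient bound follows from (9) and (T3). For $\sigma<2$, let $\omega=\operatorname{osc}_{B_1(x)}v(t)$. For $r\le1$,
$$r|\partial_ev(x)|\le\omega+\int_0^r|Dv(x+se)-Dv(x)|\,ds .$$
Squaring and integrating against $\pi$ gives $|Dv|^2\le Cr^{-2}\omega^2+Cr^\sigma\Gamma$. Take $r^\sigma$ to be a small structural multiple of $1+t$. Then
$$\mathcal L\big[(1+t)^3|Dv|^2\big]\ge\lambda(1+t)^3\Gamma-3(1+t)^2|Dv|^2\ge-C\omega^2\ge-C\langle x\rangle^{2\beta},$$
and Lemma 1 gives the gradient bound.

Finally, the right side of (9) is now at most $C\varepsilon+C(t-s)/\varepsilon$. Choose $\varepsilon=(t-s)^{1/2}$. ∎

### 3.4 Regularity for Constant Coefficients

Call $\Lambda$ *solvable* if, for every smooth $H\in\mathcal K(\lambda,\Lambda)$, every datum in $C_b^\infty$ has a smooth solution on a time interval of length one. Data in $C_b^\infty+\mathcal P$ are then allowed too, by translating $H$. The value $\Lambda=\lambda$ is solvable, since the equation is then linear.

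Call $\Lambda$ *accessible* if every $\Lambda'\in[\lambda,\Lambda)$ is solvable. For $\tau\in[0,1]$, note that
$$H^\tau:=\tau H+(1-\tau)\lambda\mathbf 1\cdot m\ \in\ \mathcal K\big(\lambda,\lambda+\tau(\Lambda-\lambda)\big).$$

Write $v^r(t,x)=r^{-\sigma}v(r^\sigma t,rx)$, and measure flatness at scale $r$ by
$$N_v(r)=\inf_{P\in\mathcal P}\ \sup_{-1\le t\le0}[\![v^r(t)-P]\!].$$

**Proposition 1.** *Let $\Lambda$ be accessible. There are structural $\bar\alpha,C>0$ such that every smooth solution on $[-1,0]$ satisfies*
$$N_v(r)\le Cr^{\bar\alpha}[\![v(-1)]\!],\qquad0<r\le1 .$$

*Proof.* It suffices to find a structural $r_0>0$ such that
$$[\![v(-1)]\!]\le1\quad\Longrightarrow\quad N_v(r)<\tfrac12\ \text{ for some }r\in[r_0,\tfrac12]. \tag{10}$$
Indeed, the invariances of the class allow (10) to be iterated. Lemma 4 bounds $N_v(1)$, and $N_v(r')\le(r/r')^\sigma N_v(r)$ for $r'\le r$ covers the intermediate scales.

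Suppose that (10) fails. Then there are smooth solutions $v_n$ with $[\![v_n(-1)]\!]\le1$ and $N_{v_n}\ge\frac12$ on $[\frac1n,\frac12]$.

*Step 1. Passage to a limit.* Let $c_n=\mathcal Tv_n(-1,0)$. After subtracting an affine function of $t$, we have $v_n(0,0)=0$ and
$$\partial_tv_n=H_n(Lv_n-c_n),\qquad H_n=F_n+G_n,\qquad F_n(0)=G_n(0)=0 .$$
By (8), Lemma 4 applies up to a structural factor. Along a subsequence, $v_n\to v$ locally uniformly on $[-\frac12,0]\times\mathbb R^d$, and $(F_n,G_n)\to(F,G)$ locally uniformly. From now on, constants may depend on $H=F+G$, but not on $n$.

*Step 2. A better approximating sequence.* The constants of Lemma 2 need not be uniform along $G_n$, so we replace the sequence. Take $\tau_n<1$ with $\tau_n\to1$, and put $\tilde H_n=H^{\tau_n}*\eta_{1/n}$. Its concave part is $\tilde G_n=\tau_nG*\eta_{1/n}$. By accessibility, there are smooth solutions of
$$\partial_t\tilde v_n=\tilde H_n(m),\qquad m=L\tilde v_n-c_n,\qquad\tilde v_n(-\tfrac12)=v_n(-\tfrac12).$$
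Let $b$ be given by Lemma 2 for $G$, and set $b_n=\tau_nb$. Then $0\le b_n\le\nabla\tilde G_n$ and, uniformly in $n$,
$$b_n\cdot m-\tilde G_n(m)\ge-\delta|m|-C_\delta. \tag{11}$$
Put $\varphi_n=b_n\cdot m-\tilde G_n(m)-\frac\lambda2\mathbf 1\cdot m$. Let $\Psi$ be any of the functions
$$\tilde H_n(m),\qquad b_n\cdot m-\tilde G_n(m)-\lambda m_i,\qquad\varphi_n\pm\kappa_0\partial_{ee}\tilde v_n\ \ (\text{if }\sigma=2).$$
Lemmas 3 and 4 give $\mathcal L\Psi\ge0$ and $\Psi^2\le C(\Gamma+\langle x\rangle^{2\beta})$.

The function $\chi(y)=\log^2(1+e^y)$ is convex and increasing, and $(y^+)^2\le\chi(y)\le2+2y^2$. For large $C_1$, therefore,
$$\mathcal L\big[(t+\tfrac12)\chi(\Psi)+C_1|D\tilde v_n|^2\big]\ge-\chi(\Psi)+C_1\lambda\Gamma\ge-C\langle x\rangle^{2\beta}.$$
The initial gradient is controlled by Lemma 4. Thus Lemma 1 gives $\Psi\le C\Theta$, where $\Theta=(t+\frac12)^{-1/2}\langle x\rangle^\beta$.

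By (11), it follows that $\lambda m_i^-\le C\Theta+\delta|m|+C_\delta$ for each $i$. Also,
$$\lambda\sum_jm_j^+-\Lambda\sum_jm_j^-\le\tilde H_n(m)-\tilde H_n(0)\le C\Theta .$$
Choosing $\delta$ small, we conclude that
$$|m|\le C\Theta,\qquad\text{and}\quad|D^2\tilde v_n|\le C\Theta\ \text{ if }\sigma=2. \tag{12}$$

The difference $v_n-\tilde v_n$ vanishes at $t=-\frac12$ and solves a linear equation with source $(H_n-\tilde H_n)(m)$. By (12), this source is at most $C\Theta$ in absolute value, and it tends to zero locally uniformly for $t>-\frac12$. Hence its supremum with weight $\langle x\rangle^{-2\beta}$ tends to zero in $L^1(dt)$. By Lemma 1, $\tilde v_n\to v$ locally uniformly.

For $t\ge-\frac14$ and $y\in\mathbb R^d$, we also have
$$|\partial_t\tilde v_n(t,y)|+[D\tilde v_n(t)]_{C^{\sigma-1}(B_{1/2}(y))}\le C\langle y\rangle^\beta. \tag{13}$$
For $\sigma=2$, this follows from (12). For $\sigma<2$, the small-jump part $L\tilde v_n-\mathcal T\tilde v_n=m-(\mathcal T\tilde v_n-c_n)$ is bounded by $C\langle x\rangle^\beta$. Apply (T1) to $\tilde v_n(t,\cdot)-\tilde v_n(t,y)$ multiplied by a cutoff equal to one on $B_2(y)$. The limit $v$ inherits (13).

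*Step 3. The tangent function is trivial.* Let $\ell(x)=Dv(0,0)\cdot x$. By (13), there are $r_k\to0$ such that $(v-\ell)^{r_k}\to V$ locally uniformly on $\mathbb H=(-\infty,0]\times\mathbb R^d$. The limit satisfies
$$|\partial_tV|+[DV(t)]_{C^{\sigma-1}(\mathbb R^d)}\le C. \tag{14}$$
We claim that
$$V(t,x)=a(t)+P(x)\quad\text{for some }P\in\mathcal P. \tag{15}$$

Consider the sequence $\Psi_n=\varphi_n$. If $\sigma=2$, consider also the sequences $\Psi_n=\varphi_n+\kappa_0\partial_{ee}\tilde v_n$, for finitely many $e$ such that the $e\otimes e$ span the symmetric matrices. Pass to a subsequence along which $\sup_{Q_{1/i}}\Psi_n$ converges for every integer $i\ge4$. As $i\to\infty$, these limits decrease to a finite number $\bar\Psi$.

Choose $n_k\to\infty$ fast enough, and put $V_k=(\tilde v_{n_k}-\ell)^{r_k}$ and $\Psi^k(t,x)=\Psi_{n_k}(r_k^\sigma t,r_kx)$. Then $V_k\to V$ locally uniformly, and
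$$\sup_{Q_R}\Psi^k\longrightarrow\bar\Psi\qquad\text{for every }R>0. \tag{16}$$

Suppose first that $\sigma=2$. Apply (T2) to $\sup_{Q_R}\Psi^k-\Psi^k$. By (16), $\Psi^k\to\bar\Psi$ locally in measure. These functions are locally uniformly bounded, so $D^2V_k$ tends to a constant matrix in $L^1_{\rm loc}$. Thus $D^2V$ is constant. Since $\partial_tV$ is bounded, (15) follows.

Suppose now that $\sigma<2$. We use the notion of subsolution and Lemma 5 from Appendix A. The upper relaxed limit of $\varphi^k$ is a subsolution. By (16), it attains its maximum $\bar\varphi$ at the origin, so it is identically $\bar\varphi$.

Fix $\rho>0$. By Lemma 3, the functions $\varphi^k\pm\frac\lambda2\mathcal A_\rho V_k$ are subsolutions. For large $k$, they are bounded by $C\langle x\rangle^\beta$, by (12), (13) and the symmetry of $\mu$. Since $\mathcal A_\rho V_k\to\mathcal A_\rho V$ locally uniformly, their upper relaxed limits are $\bar\varphi\pm\frac\lambda2\mathcal A_\rho V$. Hence both $\mathcal A_\rho V$ and $-\mathcal A_\rho V$ are subsolutions, for every $\rho>0$.

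Let $M=\sup_{\rho>0,\,z\in\mathbb H}\mathcal A_\rho V(z)$, which is finite by (14). Take a maximizing sequence $(\rho_i,z_i)$. Translate $z_i$ to the origin, restrict to the past, subtract the tangent affine function of $x$, and rescale by $\rho_i$. By (14), a subsequence converges to a function $W$ that satisfies (14). The function $\mathcal A_1W$ is a subsolution with $\mathcal A_1W\le M=\mathcal A_1W(0)$. By Lemma 5, $\mathcal A_1W\equiv M$.

Since $|W(0,x)|\le C|x|^\sigma$ and $\mu$ is symmetric,
$$M=\int W(0,x)\,\mathcal A_1\eta_R(x)\,dx=O(R^{\sigma-2})\qquad(R\to\infty).$$
So $M=0$. The same argument applies to $-V$, and therefore $\mathcal A_1V=0$.

The Fourier symbol of $\mathcal A_1$ is smooth and, by Assumption 1, vanishes only at the origin. Hence each $V(t,\cdot)$ is a polynomial. By (14), it is affine, with a slope independent of $t$. This proves (15).

*Step 4. Contradiction.* With $P$ from (15), consider
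$$\langle x\rangle^{-\beta}\operatorname{osc}_{B_1(x)}\big[(v_n-\ell)^{r_k}(t)-P\big],\qquad-1\le t\le0 .$$
For $|x|\ge1/(4r_k)$, the gradient bound of Lemma 4 makes this at most $Cr_k^{\beta+1-\sigma}$, uniformly in $n$.

For $|x|\le1/(4r_k)$, it converges uniformly, as $n\to\infty$, to the same expression for $v$. By (13), that expression is at most $C\langle x\rangle^{\sigma-1-\beta}$. By (15), it tends to zero on bounded sets as $k\to\infty$.

Since $\beta>\sigma-1$, we get $\lim_k\limsup_nN_{v_n}(r_k)=0$. This contradicts the choice of $v_n$. ∎

### 3.5 Variable Coefficients and Existence

For accessible $\Lambda$, fix a positive $\alpha_0<\min(\bar\alpha,\ \sigma-1,\ \beta+1-\sigma)$. For $0<\alpha\le\alpha_0$, the number $\sigma+\alpha$ is not an integer, and $\mathcal P$ is the space of polynomials of degree less than $\sigma+\alpha$.

**Proposition 2.** *Let $\Lambda$ be accessible and $0<\alpha\le\alpha_0$. There is $\delta\in(0,1)$, depending only on $\alpha$ and the structural data, with the following property. If Assumption 2 holds with $\Lambda+\delta$ in place of $\Lambda$, then every solution $v\in X_\alpha$ of (4) satisfies (5).*

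*Proof.* Here $C_0$ denotes constants depending only on $\alpha$ and the structural data, while $C$ may also depend on $K$ and $T$. Put
$$S=\sup_t[v(t)]_{C^{\sigma+\alpha}},\qquad E=1+\|v_0\|_{C^{\sigma+\alpha}}+\|f\|_\alpha+\|Dv\|_\alpha+\|Lv\|_\infty .$$
By Campanato's characterization, $S$ is comparable to the supremum over $z_0=(t_0,x_0)$ and $r>0$ of
$$\mathcal E(z_0,r)=r^{-\sigma-\alpha}\inf_{P\in\mathcal P}\|v(t_0)-P\|_{L^\infty(B_r(x_0))}.$$

The spatial $C^\alpha$ seminorms of $Lv$ and $\partial_tv$ are at most $C_0S+CE$. Apply the inequality
$$\|Lw\|_\infty\le C_0\big(r^\alpha[w]_{C^{\sigma+\alpha}}+r^{\alpha-\sigma}[w]_{C^\alpha}\big)$$
to $w=v(t)-v(s)$, with $r=|t-s|^{1/\sigma}$. Together with the equation, this gives
$$[Lv]_\alpha+[\partial_tv]_\alpha\le C_0S+CE. \tag{17}$$

Fix $z_0$, and let $H_0=\mathcal H(z_0,Dv(z_0),\cdot)+f(z_0)$. The value $\Lambda'=\max(\lambda,\Lambda-\delta)$ is solvable. Take $\tau=(\Lambda'-\lambda)/(\Lambda+\delta-\lambda)$. Let $H_1\in\mathcal K(\lambda,\Lambda')$ be $H_0^\tau$ plus the constant that makes it agree with $H_0$ at $Lv(z_0)$. The partial derivatives of $H_0-H_1$ lie in $[0,2\delta]$. By A.2 and (17),
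$$|\partial_tv-H_1(Lv)|\le E'\varrho(z-z_0)^\alpha,\qquad E'=C_0\delta S+CE .$$
Let $\kappa\in(0,1)$ and $r=\kappa R$. There are two cases.

Suppose that $t_0\ge R^\sigma$. Subtract from $v$ the Taylor polynomial of $v(t_0-R^\sigma)$ at $x_0$. Center at $z_0$, rescale space by $R$ and time by $R^\sigma$, and divide by $R^{\sigma+\alpha}$. The resulting function $V$ satisfies $[\![V(-1)]\!]\le C_0S$, because $\sigma-1+\alpha\le\beta$. It solves an equation of the class $\mathcal K(\lambda,\Lambda')$ up to an error $C_0E'\langle x\rangle^\alpha$.

Mollify this operator and the datum $V(-1)$ finely enough, and let $w$ be the corresponding smooth solution. Lemma 1 gives $|V-w|\le C_0E'\langle x\rangle^\alpha$. Proposition 1, applied to $w$, then yields
$$\mathcal E(z_0,r)\le C_0\kappa^{\bar\alpha-\alpha}S+C_0\kappa^{-\sigma-\alpha}E'. \tag{18}$$

Suppose that $t_0<R^\sigma$. Apply Lemma 1, after the same rescaling, to $\pm\big(v-v_0-tH_1(Lv_0(x_0))\big)$. This function is at most $C_0E'R^{\sigma+\alpha}$ on $\{t_0\}\times B_R(x_0)$. Taylor's formula for $v_0$ gives (18) again.

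Choosing first $\kappa$ and then $\delta$ small, we obtain $S\le CE$. By (17), $\|v\|_{X_\alpha}\le C(E+\|v\|_\infty)$. Since $\alpha<\sigma-1$, interpolation gives
$$\|Dv\|_\alpha+\|Lv\|_\infty\le\varepsilon\|v\|_{X_\alpha}+C_\varepsilon\|v\|_\infty .$$
Finally, Lemma 1 with $k=0$ and a bounded drift gives $\|v\|_\infty\le C(1+\|v_0\|_\infty+\|f\|_\infty)$. This proves (5). ∎

*Proof (for Theorem 1).* Uniqueness follows from Lemma 1 with a bounded drift.

We first prove existence in the setting of Proposition 2. The Hamiltonians $\mathcal H^\tau=\tau\mathcal H+(1-\tau)\lambda\mathbf 1\cdot m$ satisfy (5) with a common constant. For $\tau=0$, mollify the data, use Duhamel's formula, and pass to the limit by (5).

Suppose that (4) can be solved for $\mathcal H^\tau$ and all data. For $w\in X_\alpha$, let $\Phi(w)$ be the solution with datum $v_0$ and source
$$f+\varepsilon\big(\mathcal H(z,Dw,Lw)-\lambda\mathbf 1\cdot Lw\big).$$
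The expression in parentheses has Hölder norm at most $C(1+\|w\|_{X_\alpha})$. For $\varepsilon$ below a threshold independent of $\tau$, $f$ and $v_0$, the map $\Phi$ therefore sends a large closed ball of $X_\alpha$ into itself.

This ball is convex and compact for locally uniform convergence. Along convergent sequences in it, $\partial_tw$, $Dw$ and $Lw$ converge locally uniformly. By uniqueness, $\Phi$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which solves (4) for $\mathcal H^{\tau+\varepsilon}$. Finitely many steps reach $\tau=1$.

Next, let $H\in\mathcal K(\lambda,\Lambda+\delta)$ be smooth and $v_0\in C_b^\infty$. Spatial difference quotients of the solution satisfy linear equations with uniformly Hölder coefficients in $[\lambda,\Lambda+\delta]$. Proposition 2 covers these equations, so $Dv\in X_\alpha$. Repeating the argument, with the lower order terms as sources, shows that all spatial derivatives belong to $X_\alpha$. The equation then gives $v\in C_b^\infty$.

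We have shown that if $\Lambda$ is accessible, then $\Lambda+\delta$ is solvable. If the supremum of the solvable values were finite, it would be accessible, which is a contradiction. Hence every $\Lambda$ is solvable and accessible, and the theorem follows. ∎

*Proof (for Theorem 2).* We may assume $M=\operatorname{Lip}(v)+|H(0)|>0$. Translate an arbitrary point of $B_1$ to the origin, and regard $v$ as constant in time. For $R\le1$, the function $v^R$ solves $H(Lv^R)=0$ near $B_{1/R}$, and has Lipschitz constant at most $MR^{1-\sigma}$.

Let $w$ be the smooth solution on $[-1,0]$ for sufficiently fine mollifications of $H$ and of the datum $v^R$. Comparison with $v^R*\eta_1$, by Lemma 1 with $k=0$, gives $|w-v^R|\le CMR^{1-\sigma}$ everywhere. For large $C_1$, the function
$$\psi=w+C_1MR^{\beta+1-\sigma}e^{C_1(t+1)}\langle x\rangle^\beta$$
satisfies $\partial_t\psi>H(L\psi)$. It exceeds $v^R$ at $t=-1$ and for $|x|\ge1/R$. At a first contact point we would have $\partial_t\psi\le0\le H(L\psi)$, so there is none.

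Arguing in the same way from below gives $|w-v^R|\le CMR^{\beta+1-\sigma}\langle x\rangle^\beta$. Apply Proposition 1 to $w-P$, with $P\in\mathcal P$ nearly optimal at scale $R$. We obtain
$$N_v(\kappa R)\le C\kappa^{\bar\alpha}N_v(R)+C\kappa^{-\sigma}MR^{\beta+1-\sigma}.$$
Fix $\kappa$ with $C\kappa^{\bar\alpha}\le\frac12\kappa^{\alpha_0}$, and iterate from $N_v(1)\le2M$. This gives $N_v(r)\le CMr^{\alpha_0}$ at every point of $B_1$. Campanato's characterization concludes the proof. ∎

## 4 Analysis of the Optimal Learning Rates

**Assumption 3.** The objective $g$ belongs to $C_b^3$. The functions $s_j$ are Lipschitz and bounded between two positive constants.

**Proposition 3.** *Under Assumptions 1 and 3, there is $\alpha>0$ such that the following hold.*

- *Equation (3) has a unique solution $v\in X_\alpha$. If $\sigma=2$, then $v\in C^{1,2}$.*
- *Where $\epsilon_iy_i<0$, the optimizer in (3) is*
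$$\bar u^i=u^{\min}\vee\left[\left(\frac{p_i^+}{\sigma|y_i|}\right)^{1/(\sigma-1)}\wedge u^{\max}\right].$$
*Elsewhere, one may take for $\bar u^i$ an endpoint of $U$ that maximizes $up_i+\epsilon_iu^\sigma y_i$.*
- *Take a time grid $(t_k)$ of mesh $\Delta\le1$. Suppose that the discriminator uses $\bar u^i(t_k,q(t_k))$ on $(t_k,t_{k+1}]$. Then, whatever predictable rates the generator uses,*
$$\mathbb E[g(q(T))]\ge v(0,q(0))-C\Delta^{\alpha/\sigma}.$$
*The corresponding rule for the generator guarantees $\mathbb E[g(q(T))]\le v(0,q(0))+C\Delta^{\alpha/\sigma}$.*

*In particular, $v$ is the value of the game in which each player chooses a time grid and a feedback rule sampled on it.*

*Proof.* Reverse time. Each maximum in (3) is convex in $y_i$ and each minimum is concave in $y_i$, with slopes in $[(u^{\min})^\sigma,(u^{\max})^\sigma]$. Each $y_i$ is a nonnegative combination of the $L_jv$. Define
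$$G=\sum_{i\in I_G}\Big[\min_{u\in U}(-up_i+u^\sigma y_i)-(u^{\min})^\sigma y_i\Big].$$
This function is concave and nondecreasing, with diminishing returns. The rest of the Hamiltonian is convex, with partial derivatives at least $(u^{\min}\inf s_j)^\sigma$. Thus A.1 holds, and Assumption 3 gives A.2. Theorem 1 proves the first item. The second is a maximization in one variable.

For the third item, put
$$\Xi(z,u)=\partial_tv+\sum_i\big(\epsilon_iu^ip_i+(u^i)^\sigma y_i\big).$$
This function is $\alpha$-Hölder in $z$, uniformly in $u$. Itô's formula, applied to mollifications of $v$, gives
$$\mathbb E[g(q(T))]-v(0,q(0))=\mathbb E\int_0^T\Xi\big(t,q(t),u(t)\big)\,dt .$$
Under the discriminator's rule, (3) implies $\Xi(t_k,q(t_k),u(t))\ge0$ for $t\in(t_k,t_{k+1}]$.

Let $r=\Delta^{1/\sigma}$. The infinitesimal generator of (2), applied to $\langle(\cdot-q(t_k))/r\rangle^\alpha$, is bounded by $Cr^{-\sigma}$. Hence $\mathbb E|q(t)-q(t_k)|^\alpha\le Cr^\alpha$ on that interval. It follows that $\mathbb E\,\Xi(t,q(t),u(t))\ge-Cr^\alpha$. Integrating proves the lower bound, and the upper bound is symmetric. ∎

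**Some remarks.**

- Clipping has two roles. The bound $u^{\min}>0$ gives ellipticity. Clipping each layer separately also lets the minimizer slow all its layers at once, which is what Lemma 2 expresses.
- Batch sizes can be included when each player chooses its own. A batch of size $n$ multiplies the amplitude of stable noise by $n^{1/\sigma-1}$ and slows training by the factor $n$. In (3), this replaces $u$ by $u/n$, and so only enlarges $U$. A single batch size shared by both players, and tuned jointly with the rates, is not covered.
- The exponent $\alpha$ comes from compactness and is not explicit. Degenerate noise and unbounded objectives are not treated. Proposition 3 concerns optimal play over a finite horizon, and does not assert that training converges to a saddle point of $g$.

## Appendix A. The Strong Maximum Principle

Let $\sigma<2$ and $\mathcal M(y)=\sum_j\max(\lambda y_j,\Lambda y_j)$. Let $\Phi$ be upper semicontinuous on $\mathbb H$, with $|\Phi|\le C\langle x\rangle^\beta$. We call $\Phi$ a *subsolution* if the following holds. Whenever $\psi$ is smooth and $\Phi-\psi$ has a local maximum at $z_0$ relative to $\mathbb H$, we have $\partial_t\psi(z_0)\le\mathcal M(I)$ for all small $\kappa>0$, where
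$$I_j=\int_{|h|\le\kappa}\big(\delta_h\psi-h\cdot D\psi\big)(z_0)\,\mu_j(dh)+\int_{|h|>\kappa}\delta_h\Phi(z_0)\,\mu_j(dh).$$
Smooth functions with this growth and with $\mathcal L\Phi\ge0$ are subsolutions. Parts 1 and 2 below are standard; see Barles and Imbert (2008) for the stability theory.

**Lemma 5.**

1. *Let $\Phi_k$ be subsolutions on $(-T_k,0]\times\mathbb R^d$, with $T_k\to\infty$ and $|\Phi_k|\le C\langle x\rangle^\beta$. Their upper relaxed limit $\Phi(z)=\limsup_{k\to\infty,\,z'\to z}\Phi_k(z')$ is a subsolution.*
2. *A continuous subsolution remains one when restricted to $\{t\le t_1\}$.*
3. *A subsolution with $\Phi\le\Phi(0)$ on $\mathbb H$ is constant.*

*Proof.* For part 1, make the maximum strict by adding $\varepsilon|z-z_0|^4$ to $\psi$. Along a subsequence, $\Phi_k-\psi$ has maxima $z_k\to z_0$ over a fixed neighborhood, with $\Phi_k(z_k)\to\Phi(z_0)$. The first integral in $I_j$ converges. Fatou's lemma applies to the second, because $\beta<\sigma$. Since $\mathcal M$ is nondecreasing, the inequality passes to the limit. Let $\varepsilon\to0$.

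For part 2, add $\varepsilon/(t_1-t)$ to the test function and pass to the limit in the same way.

For part 3, let $M=\Phi(0)$. Suppose that $\Phi(t_0,x_0)=M$. Testing with a constant gives $\Phi(t_0,x_0+h)=M$ for $\mu$-almost every $h$. By upper semicontinuity, this holds on the support of $\mu$, which is a union of lines spanning $\mathbb R^d$. Iterating gives $\Phi(t_0,\cdot)\equiv M$. So if $\Phi$ is not constant, there is $t_1<0$ with $\Phi(t_1,\cdot)<M$ everywhere.

Let $\zeta\ge0$ be smooth and positive exactly on the open unit ball. On the unit sphere, each $L_j\zeta$ is nonnegative, and their sum is positive by Assumption 1. Hence $\mathcal M(-L\zeta)<0$ near the sphere, and $\mathcal M(-L\zeta)\le C_1\zeta$ on $B_1$ for some $C_1>0$.

Choose $\varepsilon>0$ with $\Phi(t_1,\cdot)+\varepsilon\zeta\le M$, and put $\psi=-\varepsilon e^{-(C_1+1)(t-t_1)}\zeta$. The function $\Phi-\psi$ exceeds $M$ at the origin. Its maximum over $[t_1,0]\times\mathbb R^d$ is therefore attained at a point with $t>t_1$ and $\zeta>0$. At that point $I_j\le L_j\psi$, so
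$$(C_1+1)|\psi|=\partial_t\psi\le\mathcal M(L\psi)\le C_1|\psi|,$$
which is a contradiction. ∎
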